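\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bt}{\bar\theta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\sgn}{sgn}

\title{Step Size Thresholds for Decentralized Stochastic Approximation\\ with Arbitrarily Coupled Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized stochastic approximation when each agent's samples form a Markov chain with mixing time $\tau$ and nothing is assumed about the joint law of the chains. Known finite-time analyses need such an assumption, and they allow step sizes that do not depend on the dimension $d$. We show that without it the dimension decides stability. For $L$-Lipschitz operators whose mean is 1-point strongly monotone with modulus $\alpha$, the critical step size on a well-connected network has order exactly $\alpha^2/(L^3d\tau)$. Below this level, a dimension-free error bound holds for every coupling and gives the rate $O(1/k)$ under diminishing steps. Above it, two agents who read the same stream with a fixed lag can diverge exponentially, almost surely. If the mean operator is globally strongly monotone, the threshold for mean-square stability is $\alpha/(L^2d\tau)$ up to logarithms of $L/\alpha$. The upper bounds use chaining over trajectories in place of conditioning on the past. The lower bounds build a Lipschitz delay line inside the iterate.
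\end{abstract}

\section{INTRODUCTION}
Stochastic approximation \cite{RM} finds the root of an operator from noisy evaluations. In its decentralized form, each of $N$ agents holds an operator $F_i:\mathcal X_i\times\R^d\to\R^d$ and a distribution $\mu_i$ on $\mathcal X_i$. Together they seek $\theta^*$ with
\[
\bar F(\theta^*)=0,\qquad \bar F\triangleq\frac1N\sum_{i=1}^N\bar F_i,\qquad \bar F_i(\theta)\triangleq\E_{X\sim\mu_i}[F_i(X,\theta)].
\]
Agent $i$ observes a stream $\{X_i^k\}_k$ and combines a consensus step with a local step:
\begin{equation}\label{eq:alg}
\theta_i^{k+1}=\sum_{j}W(i,j)\,\theta_j^k+\epsilon_kF_i(X_i^k,\theta_i^k).
\end{equation}
Zeng, Doan and Romberg \cite{ZDR} give finite-time bounds for \eqref{eq:alg} when each stream is an ergodic Markov chain, the $F_i$ are Lipschitz, and $-\bar F$ is 1-point strongly monotone.

Their hypothesis on the data concerns one agent at a time. This is attractive, since an agent may know its own environment well and know little about how it relates to those of the others. Two robots may follow one route some minutes apart, or several learners may replay one log from different offsets. However, the analysis in \cite{ZDR} applies the mixing bound conditionally on the past of \emph{all} agents, when it estimates the term called $\mathcal T_2^k$ there. This is valid for independent chains and for one common chain. It is not valid for lagged streams, where the past of one agent contains the future of another and consensus passes that information on.

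We therefore ask: \emph{for which step sizes is \eqref{eq:alg} stable under every coupling of the agents' chains?}

\subsection{Main Contribution}
The table summarizes the answer, with $\kappa=L/\alpha$. It omits a separate restriction that comes from the network.
\begin{center}
\begin{tabular}{llll}
\toprule
Data & Monotonicity & Stable step sizes & Source\\
\midrule
one chain & 1-point & $\alpha/(L^2\tau)$ suffices, up to logarithms & \cite{Chen}\\
any coupling & global & $\alpha/(L^2d\tau)$, sharp up to powers of $\log\kappa$ & Theorems \ref{thm:up2}, \ref{thm:low2}\\
any coupling & 1-point & $\alpha^2/(L^3d\tau)$, sharp up to constants & Theorems \ref{thm:up1}, \ref{thm:low1}\\
\bottomrule
\end{tabular}
\end{center}
The lower bound in the second row assumes $d\gtrsim\log(\kappa\tau)$. An unknown coupling thus costs a factor $d$ in the step size, and a further factor $\kappa$ if monotonicity holds only at $\theta^*$. The worst case in the last row is attained by a plain time lag between two agents. In particular, \cite[Theorem 1]{ZDR} needs a hypothesis on the joint law. Theorem \ref{thm:up1} is a replacement that needs none.

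\subsection{Related Work}
Finite-time analyses of Markovian stochastic approximation usually condition on the state one mixing time earlier \cite{SY,Chen} or solve a Poisson equation \cite{Wai}. Both devices require the data to be Markov in a filtration to which the iterates are adapted. Multi-agent results accordingly assume one chain for the whole network \cite{Wai} or independent chains \cite{Kho,ZHM}. Lagged streams can be viewed as one chain on a larger space, but its mixing time grows with the lag, whereas our bounds are uniform in the lag. Pathwise asymptotic arguments in the style of Kushner and Clark \cite{KC} are insensitive to the coupling, but they do not identify admissible constant step sizes. We know of no earlier finite-time bound, or lower bound, for nonlinear operators under arbitrary couplings.

Our proofs borrow several ideas. Dimension dependence of uniform convergence, and iterates that memorize their samples, are familiar from stochastic convex optimization \cite{Feldman,VKL}. Those results concern generalization error rather than stability. Storing a sequence of symbols in a Cantor set is standard in analog computation \cite{Moore}, and we update such a memory by Bennett's method of computing and uncomputing \cite{Bennett}. Theorem \ref{thm:low2} uses two-party secret sharing \cite{Shamir}. The dyadic comparison in Theorem \ref{thm:up2} is in the spirit of Davie's pathwise argument \cite{Davie}.

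\section{FINITE-TIME ANALYSIS}
\subsection{Technical Assumptions and Notation}
\begin{assump}\label{a:chain}
Each $\{X_i^k\}_k$ is, in its own filtration, a time-homogeneous Markov chain on a Polish space, with any initial law. Its kernel $P_i$ and stationary law $\mu_i$ satisfy $\sup_xd_{TV}(P_i^\tau(x,\cdot),\mu_i)\le1/4$ for an integer $\tau\ge1$.
\end{assump}
The joint law of the $N$ streams is arbitrary.
\begin{assump}\label{a:lip}
Each $F_i$ is measurable, $F_i(x,\cdot)$ is $L$-Lipschitz, and $\|F_i(x,\theta^*)\|\le B$ for all $x$.
\end{assump}
\begin{assump}\label{a:mono}
There is $\alpha>0$ with $\ip{\bar F(\theta)}{\theta-\theta^*}\le-\alpha\|\theta-\theta^*\|^2$ for all $\theta$.
\end{assump}
\begin{assump}\label{a:W}
$W$ is doubly stochastic and $\sigma_2\triangleq\|W-\frac1N\one\one^\top\|<1$.
\end{assump}
We say that $-\bar F$ is \emph{globally strongly monotone} if $\ip{\bar F(\theta)-\bar F(\theta')}{\theta-\theta'}\le-\alpha\|\theta-\theta'\|^2$ for all $\theta,\theta'$.

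\medskip\noindent\textbf{Notation.} The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|_{L^p}$ for moment norms and set $\sgn0=1$. The initial iterates are deterministic, and
\[
\bt^k=\frac1N\sum_i\theta_i^k,\qquad \Err^k=\frac1N\sum_i\|\theta_i^k-\theta^*\|^2,\qquad T_k=\sum_{j<k}\epsilon_j .
\]

\subsection{Main Results}
\begin{thm}\label{thm:up1}
Let Assumptions \ref{a:chain}--\ref{a:W} hold. Let $\epsilon_k>0$ be nonincreasing, with $\epsilon_j\le\epsilon_ke^{\alpha(T_k-T_j)/64}$ for $j\le k$, and
\begin{equation}\label{eq:step}
\epsilon_0\le c\min\Big\{\frac{\alpha^2}{L^3d\tau},\ \frac{(1-\sigma_2)\alpha}{L^2}\Big\}.
\end{equation}
Then for every coupling of the streams and every $k$,
\[
\E[\Err^k]\le C\Big(e^{-\alpha T_k/16}\,\Err^0+\frac{LB^2\tau}{\alpha^2}\,\epsilon_k+\frac{L^2B^2}{\alpha^2(1-\sigma_2)^2}\,\epsilon_k^2\Big).
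\]
\end{thm}
The theorem covers constant steps. It also covers $\epsilon_k=64/(\alpha(k+k_0))$ with $k_0$ large enough for \eqref{eq:step}, which gives the rate $O(1/k)$. The dimension enters only through \eqref{eq:step}, and the next result shows that it cannot be removed.

\begin{thm}\label{thm:low1}
There is an absolute constant $C_*$ with the following property. Let $d\ge C_*$, $\kappa\ge C_*$, $\tau\ge1$, and
\[
C_*\frac{\alpha^2}{L^3d\tau}\le\epsilon\le\frac1L .
\]
Then there is an instance of Assumptions \ref{a:chain}--\ref{a:W} with $N=2$, $W=\frac12\one\one^\top$, $\bar F_1=\bar F_2$ and $B=0$, in which both agents read one stationary finite-state chain, the second with a fixed lag, and the iterates with constant step $\epsilon$ satisfy
\[
\liminf_{k\to\infty}\frac1k\log\|\theta_i^k-\theta^*\|\ge\alpha\epsilon\quad\text{almost surely},\qquad i=1,2.
\]
\end{thm}
For $\tau=1$ each agent's samples are i.i.d. The constant step size condition of \cite{ZDR} does not involve $d$. Hence, for any small $\epsilon$ that satisfies it, Theorem \ref{thm:low1} gives a divergent instance in a large enough dimension.

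Global monotonicity removes one factor $\kappa$ but not the factor $d$.
\begin{thm}\label{thm:up2}
Let Assumptions \ref{a:chain}--\ref{a:W} hold and let $-\bar F$ be globally strongly monotone. If
\[
\epsilon_k\equiv\epsilon\le c\,\frac{\alpha}{L^2}\min\Big\{\frac1{d\tau\log^3(2\kappa)},\ 1-\sigma_2\Big\},
\]
then $\E[\Err^k]\le C(e^{-\alpha\epsilon k/32}\Err^0+B^2/L^2)$ for every coupling and every $k$.
\end{thm}

\begin{thm}\label{thm:low2}
There is an absolute constant $C_*$ with the following property. Let $\kappa\ge C_*$, $\tau\ge1$, $d\ge C_*\log(\kappa\tau)$, and
\[
C_*\frac{\alpha}{L^2d\tau}\le\epsilon\le\frac1L .
\]
Then there is an instance of Assumptions \ref{a:chain}--\ref{a:W} with $N=2$, $\sigma_2\le1/\kappa$, $F_1=F_2$ and $B=0$, in which $-\bar F$ is linear and globally strongly monotone, and $\liminf_k\frac1k\log\E[\Err^k]\ge\alpha\epsilon$ under the constant step $\epsilon$.
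\end{thm}

The network restriction in Theorems \ref{thm:up1} and \ref{thm:up2} is needed even without noise. Take $\kappa\ge4$, $F_{1,2}(\theta)=(-\alpha\pm L/2)\theta$, and $W$ with eigenvalues $1$ and $\sigma_2$. The symmetric $2\times2$ iteration matrix $H$ has $\det(I-H)=\alpha\epsilon(1-\sigma_2+\alpha\epsilon)-\epsilon^2L^2/4$. This is negative for $\epsilon\ge6(1-\sigma_2)\alpha/L^2$, so $H$ then has an eigenvalue above $1$.

\subsection{Main Technical Challenges}
\textbf{No Common Filtration}: The iterate may depend on an agent's future samples, so we control the noise along all paths that the iterate could follow. During $1/(L\epsilon)$ steps these paths have entropy of order $d$. The noise can therefore change the error by a relative amount $\sqrt{d\tau L\epsilon}$, while the drift removes a fraction $1/\kappa$. Comparing the two gives \eqref{eq:step}. The supremum over paths is bounded by an average of terms that each involve one stream, and Jensen's inequality then removes the coupling.

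\noindent\textbf{Unbounded Iterates}: Uniform convergence holds at each fixed distance from $\theta^*$, but need not hold at all distances at once. The distance actually visited depends on the data. Lemma \ref{lem:rec} handles this by summing over all possible histories of scales.

\noindent\textbf{Lipschitz Memory}: A sample moves the iterate by only $O(\epsilon)$, which a Lipschitz operator can barely detect. Our lower bounds amplify such traces until they can be read. All stages of the amplifier share the same $O(d)$ coordinates, so no logarithm is lost in Theorem \ref{thm:low1}.

\section{APPLICATIONS}
Consider decentralized Markov chain gradient descent, where $F_i=-\nabla_\theta f_i$ for $L$-smooth sample losses whose gradients at $\theta^*$ are bounded. Theorem \ref{thm:up1} applies when the average objective satisfies the restricted secant inequality, and Theorem \ref{thm:up2} applies when it is strongly convex. Theorem \ref{thm:up1} also applies to decentralized Q-learning with linear features under the monotonicity condition used in \cite{ZDR}. In both cases the agents may share random seeds or reuse each other's trajectories with any delays, provided each stream on its own satisfies Assumption \ref{a:chain}.

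\section{Proofs of Main Theorems}
\subsection{Preliminaries}
We take $\theta^*=0$ and put $s^t=(\frac1N\sum_i\|\theta_i^t-\bt^t\|^2)^{1/2}$ and $V^t=\|\bt^t\|+s^t$. Then $\Err^t\le(V^t)^2\le2\Err^t$. The root mean square over $i$ of $\|F_i(X_i^t,\theta_i^t)\|$ is at most $B+LV^t$, so \eqref{eq:alg} gives
\begin{equation}\label{eq:basic}
\begin{gathered}
\|\bt^{t+1}-\bt^t\|\le\epsilon_t(B+LV^t),\qquad s^{t+1}\le\sigma_2s^t+\epsilon_t(B+LV^t),\\
B+LV^{t+1}\le(1+2L\epsilon_t)(B+LV^t).
\end{gathered}
\end{equation}
The upper bounds use two lemmas. All lemmas are proved in the appendix.

\begin{lem}\label{lem:conc}
Let $X^1,\dots,X^n$ be consecutive samples of one chain satisfying Assumption \ref{a:chain}.

a) If $f(x)-f(x')\le\sum_tc_t\one\{x_t\ne x_t'\}$, then $\log\E e^{\lambda(f-\E f)}\le\frac98\lambda^2\tau\sum_tc_t^2$ for all real $\lambda$.

b) Let $g_t$ be vector-valued, with stationary mean zero and $\|g_t\|\le1$, and let $S_l=\|\sum_{t\le l}g_t(X^t)\|$. Then $\E e^{S_n^2/(C\tau n)}\le2$ and $\|\max_{l\le n}S_l\|_{L^8}\le C\sqrt{\tau n}$.
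\end{lem}

\begin{lem}\label{lem:rec}
Let $0<\gamma\le1/4$, $\lambda=4/\gamma$ and $r_0\ge0$. Let $V_b,E_b,\Gamma_b(r)$ be finite nonnegative random variables, with $V_0$ deterministic. Suppose that for $0\le b<M$,
\begin{equation}\label{eq:rec}
V_{b+1}\le e^{-2\gamma+\Gamma_b(r)}U+E_b\quad\text{whenever } U>0,\ U\ge\max\{V_b,r_0\},\ U\le r\le2U.
\end{equation}
Suppose also that for all $a<M$ and all deterministic positive radii $r_b\ge r_0$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\lambda\sum_{b=a}^{M-1}\Gamma_b(r_b)\Big)\le e^{M-a}.
\end{equation}
Then $\|V_M\|_{L^2}\le C\big(r_0+e^{-\gamma M}V_0+\sum_{b<M}e^{-\gamma(M-b)}\|E_b\|_{L^8}\big)$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:up1}}
Split $\{0,\dots,k-1\}$ into consecutive blocks $I_b=[k_b,k_{b+1})$, $0\le b<M$. Choose them so that $\Delta_b=\sum_{t\in I_b}\epsilon_t$ is at most $1/(2L)$, and is at least $1/(4L)$ except possibly in the last block. Put $\eta_b=\epsilon_{k_b}$, $\nu_b=L\eta_b/(1-\sigma_2)$ and $\gamma=1/(64\kappa)$. The steps in $I_b$ lie in $[\eta_b/2,\eta_b]$, so $|I_b|\le1/(L\eta_b)$.

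Let $G_i(x,y)=F_i(x,y)-F_i(x,0)-\bar F_i(y)+\bar F_i(0)$. It is centered, $2L$-Lipschitz in $y$, and zero at $y=0$. Let $\mathcal P_b(r)$ be the set of paths $(y^t)_{t\in I_b}$ with $\|y^t\|\le2r$ and $\|y^{t+1}-y^t\|\le2L\eta_br$. Define
\[
\Gamma_{i,b}(r)=\frac4{r^2}\sup_{y\in\mathcal P_b(r)}\sum_{t\in I_b}\epsilon_t\ip{G_i(X_i^t,y^t)}{y^t}\ge0,\qquad \Gamma_b=\frac1N\sum_i\Gamma_{i,b}.
\]
Let $Z_b$ be the largest norm of a partial sum of $\frac{\epsilon_t}N\sum_i(F_i(X_i^t,0)-\bar F_i(0))$ over $I_b$.

\medskip\noindent\textbf{One Block.} Let $V^{k_b}\le U\le r\le2U$. Starting from $y^{k_b}=\bt^{k_b}$, set
\[
y^{t+1}=y^t+\frac{\epsilon_t}N\sum_i\big(F_i(X_i^t,y^t)-F_i(X_i^t,0)\big)=y^t+\epsilon_t\Big(\bar F(y^t)+\frac1N\sum_iG_i(X_i^t,y^t)\Big).
\]
Each step has length at most $L\epsilon_t\|y^t\|$. Hence $\|y^t\|$ stays within a factor $2$ of $\|y^{k_b}\|$, and $y\in\mathcal P_b(r)$. Expanding squares and using Assumption \ref{a:mono} gives $\|y^{k_{b+1}}\|^2\le(1-\alpha\Delta_b/2+2L\eta_b+2\Gamma_b(r))U^2$. Therefore
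\begin{equation}\label{eq:y}
\|y^{k_{b+1}}\|\le(1-\alpha\Delta_b/4+\nu_b+\Gamma_b(r))\,U .
\end{equation}
By \eqref{eq:basic}, $B+LV^t\le3(B+LU)$ on the block, and so $s^t\le\sigma_2^{t-k_b}U+3\nu_b(U+B/L)$. Subtracting the recursions for $\bt$ and $y$ gives
\[
\|\bt^t-y^t\|\le Z_b+L\sum_{l=k_b}^{t-1}\epsilon_l\big(s^l+\|\bt^l-y^l\|\big).
\]
Gronwall's inequality yields $\|\bt^t-y^t\|\le2Z_b+5\nu_bU+3\nu_bB/L$.

Put $E_b=2Z_b+6\nu_bB/L$. For $b<M-1$ we have $\sigma_2^{|I_b|}\le1/(|I_b|(1-\sigma_2))\le4\nu_b$ and $\alpha\Delta_b/4\ge4\gamma$. Adding the bounds above to \eqref{eq:y},
\[
V^{k_{b+1}}\le(1-4\gamma+13\nu_b+\Gamma_b(r))U+E_b\le e^{-2\gamma+\Gamma_b(r)}U+E_b,
\]
since \eqref{eq:step} gives $13\nu_b\le2\gamma$. In the last block the same bounds give $V^k\le4U+E_b$. Thus \eqref{eq:rec} holds with $r_0=0$, $V_b=V^{k_b}$ for $b<M$, and $V_M=V^k/8$.

\medskip\noindent\textbf{Exponential Moments.} On the ball of radius $2r$, the function $\ip{G_i(x,y)}y$ is bounded by $8Lr^2$ and is $8Lr$-Lipschitz in $y$. By Lemma \ref{lem:conc}b, the process in the definition of $\Gamma_{i,b}(r)$ has sub-Gaussian increments with constant $C\sqrt{\tau L\eta_b}$ in the metric $\max_t\|y^t-\tilde y^t\|/r$.

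To cover $\mathcal P_b(r)$ at accuracy $\delta\le4$, cut the block into at most $8/\delta$ pieces on which a path moves by at most $\delta r/2$. On each piece, replace the path by a point of a $\delta r/2$-net of the ball. The logarithm of the covering number is at most $Cd\delta^{-1}\log(12/\delta)$, whose square root is integrable at $0$. Dudley's entropy bound \cite[Section 8.1]{Ver} gives
\[
\E\Gamma_{i,b}(r)\le C\sqrt{d\tau L\epsilon_0}.
\]
Changing $X_i^t$ changes $\sum_b\Gamma_{i,b}(r_b)$ by at most $64L\epsilon_t$. With $\lambda=256\kappa$, Lemma \ref{lem:conc}a and \eqref{eq:step} give
\[
\log\E\exp\Big(\lambda\sum_{b=a}^{M-1}\Gamma_{i,b}(r_b)\Big)\le C(M-a)\big(\kappa\sqrt{d\tau L\epsilon_0}+\kappa^2\tau L\epsilon_0\big)\le M-a .
\]
By convexity of the exponential, the same bound holds for the average over $i$ under any coupling. This is \eqref{eq:mgf}.

\medskip\noindent\textbf{Conclusion.} Lemma \ref{lem:conc}b and Minkowski's inequality give $\|E_b\|_{L^8}\le CB(\sqrt{\tau\eta_b/L}+\eta_b/(1-\sigma_2))$. Moreover $\eta_b\le\epsilon_ke^{\gamma(M-b)/2}$ and $M\ge2LT_k$. Lemma \ref{lem:rec} now gives
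\[
\|V^k\|_{L^2}\le C\Big(e^{-\alpha T_k/32}V^0+\kappa B\sqrt{\tau\epsilon_k/L}+\frac{\kappa B\epsilon_k}{1-\sigma_2}\Big).
\]
Squaring proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:up2}}
Under global monotonicity, orbits of the mean recursion do not separate. We compare $\bt$ with such orbits on all dyadic time scales.

Fix a small absolute constant $a>0$. The constant $c$ in the theorem is chosen after $a$. In particular, $\nu=L\epsilon/(1-\sigma_2)$ satisfies $L^2\epsilon\le\nu L\le a\alpha$. Let $n_0=\lceil a\alpha/(L^2\epsilon)\rceil$ and $\Delta_j=2^jn_0\epsilon$, so that $a\alpha\le L^2\Delta_0\le2a\alpha$. Choose $J$ with $8\le\alpha\Delta_J<16$. Then $J\le\log_2(16\kappa^2/a)$. \emph{Grid times} are the multiples of $n_0$. \emph{Level-$j$ intervals} join consecutive multiples of $2^jn_0$, and \emph{blocks} are the level-$J$ intervals.

\medskip\noindent\textbf{A Finite Family of Tests.} Fix a block $b$ and a positive $r\ge B/L$. For each $r'=2^lr$, $0\le l\le2^J$, fix an $L\Delta_0r'$-net of the ball of radius $3r'$ with at most $2^{Jd}$ points. An \emph{$r'$-orbit} is a solution of $y^{t+1}=y^t+\epsilon\bar F(y^t)$ started from a net point at a grid time of the block. It satisfies $\|y^{t+1}\|\le(1-\alpha\epsilon/2)\|y^t\|$.

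Write $f_i^t(z;y)=\ip{F_i(X_i^t,z)-\bar F_i(z)}{z-y}$. For $y,z$ in the ball, this is $CLr'$-Lipschitz in $z$. A \emph{test} consists of a radius $r'$, an interval $I$ between two grid times, and three $r'$-orbits $y,z,\tilde z$ with $z\ne\tilde z$ on $I$. There are at most $e^{CdJ}$ tests. By Lemma \ref{lem:conc}b, the statistic
\[
S_i=\frac{\sum_{t\in I}\big(f_i^t(z^t;y^t)-f_i^t(\tilde z^t;y^t)\big)}{CLr'\sqrt{\tau|I|}\,\max_{t\in I}\|z^t-\tilde z^t\|}
\]
satisfies $\E e^{S_i^2}\le2$ conditionally on agent $i$'s own samples before the block.

Let $\Xi_{i,b}(r)=\log\sum_{\text{tests}}e^{S_i^2}$ and $\Xi_b=\frac1N\sum_i\Xi_{i,b}$. Every test has $|\frac1N\sum_iS_i|\le\sqrt{\Xi_b(r)}$. Successive conditioning for each $i$, followed by Jensen's inequality over $i$, gives
\begin{equation}\label{eq:Xi}
\E\exp\Big(\sum_{b=b_0}^{M-1}\Xi_b(r_b)\Big)\le e^{CdJ(M-b_0)}.
\end{equation}

\medskip\noindent\textbf{Tracking.} Put $\omega=C_0(a+J^2L^2\epsilon\tau\,\Xi_b(r)/\alpha)$, where $C_0$ is a large constant independent of $a$. Let $I_*$ be a level-$j_*$ interval of the block, with $V\le r'$ at its initial time $t_0$. We claim that if $j_*=0$ or $\omega2^{j_*-J}\le2^{-8}$, then throughout $I_*$ we have $V\le2r'$, and $\bt$ stays within $r'/16$ of the orbit started at the net point nearest to $\bt^{t_0}$.

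For $j_*=0$ this follows from \eqref{eq:basic}, since $L\Delta_0\le2a$. Otherwise let $t_*$ be the last grid time of $I_*$ up to which $V\le3r'$, and consider only times $t\le t_*$. By \eqref{eq:basic},
\begin{equation}\label{eq:s}
s^t\le\sigma_2^{t-t_0}s^{t_0}+4\nu r'.
\end{equation}
On each level-$j$ subinterval, $j\le j_*$, let $y_j$ be the orbit started at the net point nearest to $\bt$ at the start of that subinterval. Let $A$ be the least number with $\|\bt^t-y_j^t\|\le Ar'\sqrt{\Delta_j}$ on all these subintervals, endpoints included. All the paths move by at most $CL\epsilon r'$ per step, so also $\|\bt^t-y_0^t\|\le CL\Delta_0r'$.

Fix a level-$j$ subinterval and put $f^t(z)=\frac1N\sum_if_i^t(z;y_j^t)$. Monotonicity gives
\[
\|\bt^{t+1}-y_j^{t+1}\|^2\le\|\bt^t-y_j^t\|^2+2\epsilon f^t(\bt^t)+2\epsilon Ls^t\|\bt^t-y_j^t\|+C\epsilon^2L^2r'^2 .
\]
Sum from the start of the subinterval to any time in it, and divide by $r'^2\Delta_j$. The contributions are bounded as follows.
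\begin{itemize}
\item The initial distance and the last term contribute at most $C(L^2\Delta_0+L^2\epsilon)\le Ca\alpha$.
\item For the consensus term, use \eqref{eq:s} and $\sum_t\epsilon L\sigma_2^{t-t_0}\le\min\{\nu,L\Delta_j\}\le\sqrt{a\alpha\Delta_j}$. It contributes at most $C(A\sqrt{a\alpha}+a\alpha)$.
\item The terms $f^t(\bt^t)$ after the last grid time contribute at most $CL\Delta_0A/\sqrt{\Delta_j}\le CA\sqrt{a\alpha}$.
\item In the remaining terms, replacing $\bt^t$ by $y_0^t$ costs at most $CL^2\Delta_0\le Ca\alpha$. Since $f^t(y_j^t)=0$, we have $f^t(y_0^t)=\sum_{l<j}(f^t(y_l^t)-f^t(y_{l+1}^t))$. The sum of the $l$th difference over a level-$l$ interval, possibly cut at a grid time, is a test. After multiplication by $\epsilon$, it is at most $CLr'\sqrt{\epsilon\tau\Delta_l\Xi_b}\cdot Ar'\sqrt{\Delta_l}$. There are at most $\Delta_j/\Delta_l$ such intervals, so these terms contribute at most $CAJL\sqrt{\epsilon\tau\Xi_b}$.
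\end{itemize}
Taking the maximum over subintervals and times gives
\[
A^2\le C\big(a\alpha+A\sqrt{a\alpha}+AJL\sqrt{\epsilon\tau\Xi_b}\big),
\]
and hence $A^2\Delta_J\le\omega$. So $\|\bt^t-y_{j_*}^t\|\le r'/16$, and with \eqref{eq:s} this gives $V^t\le\frac32r'$ up to $t_*$. Between grid times $V$ grows by at most $CL\Delta_0r'$. Thus $t_*$ is the end of $I_*$, and the claim follows.

\medskip\noindent\textbf{One Block.} Let $U$ be at least $B/L$ and at least the value of $V$ at the start of the block, and let $U\le r\le2U$.

If $\omega\le2^{-8}$, apply the claim with $j_*=J$ and $r'=r$. Then $V\le4U$ on the block. Since $\sigma_2^{2^Jn_0}\le\nu$, at its end we have $V\le(2e^{-4}+\frac1{16}+5\nu)r\le U/2$.

If $\omega>2^{-8}$, take the largest $j_*$ allowed by the claim. The block has at most $2^9\omega$ intervals of this level. Applying the claim with $r'=r,2r,4r,\dots$ shows that $V\le2^{2^9\omega}r$ on the block.

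Choose $a\le2^{-9}/C_0$, so that in the second case the term containing $\Xi_b$ makes up at least half of $\omega$. Let $\Gamma_b(r)=CJ^2L^2\epsilon\tau\,\Xi_b(r)/\alpha$ with $C$ large. In both cases $V\le4e^{\Gamma_b(r)}U$ on the block, and $V\le\frac12e^{\Gamma_b(r)}U$ at its end.

Let $M=\lceil k/(2^Jn_0)\rceil\ge\alpha\epsilon k/16$. Let $V_b$ be the value of $V$ at the start of block $b<M$, and let $V_M=V^k/8$. We have shown \eqref{eq:rec} with $\gamma=1/4$, $r_0=B/L$ and $E_b=0$. The step size condition gives $16\Gamma_b\le c'\,\Xi_b/(dJ)$, where $c'\to0$ as $c\to0$. So \eqref{eq:Xi} and Jensen's inequality give \eqref{eq:mgf}, and Lemma \ref{lem:rec} completes the proof.\qed

\subsection{A Lipschitz Delay Line}\label{sec:machine}
Both lower bounds use the construction in this subsection. Its first ingredient is a memory that accepts very small inputs and displays a summary of them $D$ rounds later at unit scale.

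\begin{lem}\label{lem:delay}
Let $m,K\ge1$ and $Q\ge2$ be integers, and let $\lab:\Z^m\to\Z_Q^m$ be invariant under translation by $K\Z^m$. There are integers $q\le Cm\log Q$ and $D\ge1$, a number $0<\delta\le1/K$, a set $S=\delta\Z^m\times S'\subset\R^q$, a point $x_0\in S$, an injection $\Psi:S\to S$ and a map $\out:S\to\Z_Q^m\times\Z_Q^m$ with the following properties. We call the first $m$ coordinates the \emph{counter}, and vectors of $\R^m$ are added to it.

a) $\Psi$ and $\Psi^{-1}$ are $C$-Lipschitz. The map $\out$ ignores the counter and takes equal values at points less than $1/4$ apart.

b) Let $v_b\in\Z^m$ with $\|v_b\|_\infty\le K$, and let $x_{b+1}=\Psi(x_b+\delta v_b)$. Then, with empty sums equal to zero,
\[
\out(x_b)=\big(\lab(v_0+\dots+v_{b-D}),\ \lab(v_0+\dots+v_{b-D-1})\big).
\]
If $\|v\|_\infty\le3K$, then $\|x_b+\delta v\|\le2$ and the counter of $x_b+\delta v$ has norm at most $1/K$.
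\end{lem}

\noindent\textbf{Clock and Registers.} Let $n\ge8$ be a multiple of $4$. Time is divided into periods of $6n$ steps, and each period into phases $0,\dots,5$ of $n$ steps. Put
\[
\phi(t)=\min\{t,n-1-t\}\quad(0\le t<n),\qquad \Phi=\sum_t\phi(t)\in[n^2/8,n^2/4].
\]
For $t\in\Z_{6n}$, let $g_j(t)=\phi(t-jn)/\Phi$ in phase $j$ and $g_j(t)=0$ otherwise. The \emph{clock} is $z_t=e^{2\pi\mathrm it/(6n)}\in\R^2$. As a function of $z_t$, each $g_j$ is bounded by $C/n$ and is $C/n$-Lipschitz.

For constants $R,R_0$ chosen later, let
\[
\U=\{u=(z_t,\rho,x,x'):\ t\in\Z_{6n},\ |\rho-R|\le R_0,\ \|x\|\le R_0,\ \|x'\|\le R_0\}\subset\R^{3+2q}\subset\R^d .
\]
The iterates will have the form $ru$ with $r>0$ and $u\in\U$. Let $O$ be the orthogonal map that advances the clock one step and fixes all other coordinates.

Kirszbraun's theorem says that a Lipschitz map between subsets of Euclidean spaces extends to the whole space with the same constant. Extend $\Psi$ and $\Psi^{-1}$ in this way, project the values onto the ball of radius $2$, and call the results $\Psi_+$ and $\Psi_-$. Define fields that act only on the registers $(x,x')$:
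\[
f_1=(0,\Psi_+(x)),\qquad f_2=(-\Psi_-(x'),0),\qquad f_3=(x',0),\qquad f_4=(0,-x).
\]
Each field changes one register and reads only the other. Suppose that in phase $j=1,\dots,4$ we move along $f_j$ with any real weights that sum to $1$. If $x\in S$ and $\|x\|,\|\Psi x\|\le2$, the effect is exactly
\begin{equation}\label{eq:bennett}
(x,0)\to(x,\Psi x)\to(0,\Psi x)\to(\Psi x,\Psi x)\to(\Psi x,0).
\end{equation}

\begin{lem}\label{lem:ext}
Let $f:\U\to\R^d$ be bounded by $\ell$ and $\ell$-Lipschitz. Then $ru\mapsto rf(u)$, for $r\ge0$ and $u\in\U$, has a $C'\ell$-Lipschitz extension to $\R^d$, where $C'$ depends only on $R,R_0$. If $\ip{f(u)}u\le-\alpha\|u\|^2$ on $\U$, there is a $C'(\ell+\alpha)$-Lipschitz extension that satisfies this inequality everywhere.
\end{lem}

\noindent\textbf{The Stream.} Let $C_1$ be a constant for which the dimension $3+2q$ in the constructions below is at most $C_1m$. It depends only on $Q$. Put
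\[
m=\min\{\lfloor d/C_1\rfloor,n\},\qquad \bar\tau=\min\{\lceil\tau/3\rceil,\lfloor n/m\rfloor\}.
\]
For $d\ge C_1$ these satisfy
\begin{equation}\label{eq:mtau}
c\min\{n,d\tau\}\le m\bar\tau\le n .
\end{equation}
Let $(\xi_k)_{k\in\Z}$ be the stationary chain on $\{\pm e_1,\dots,\pm e_m\}$ that is redrawn uniformly with probability $1/\bar\tau$ at each step and otherwise stays put. It satisfies Assumption \ref{a:chain}, because either $\bar\tau=1$ or $\tau\ge2\bar\tau$.

\begin{lem}\label{lem:mom}
Let $v(l)=\sum_{t<l}\phi(t)\xi_t$, $v=v(n)$ and $\varsigma=(n^3\bar\tau/m)^{1/2}$. There are absolute constants $c_2,c_3,C_2,C_3,p>0$, with $c_3\le1/8$ and $C_3\ge1$, such that the following hold.

a) With $P=\lceil C_2\varsigma\rceil$, each coordinate satisfies $\E[v_j\sin(2\pi v_j/P)]\ge c_2\varsigma$ and $\E|v_j|\le C\varsigma$.

b) With probability at least $p$, both $\|v\|_1\ge c_3m\varsigma$ and $\max_l\|v(l)\|_1\le C_3\|v\|_1$.
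\end{lem}

\subsection{Proof of Theorem \ref{thm:low1}}
Agent 1 writes its samples into the counter. The mean operator runs the delay line. When the same samples reach agent 2, their summary is readable, and agent 2 uses it to push the coordinate $\rho$ outward.

Take $P$ from Lemma \ref{lem:mom} and apply Lemma \ref{lem:delay} with $K=P\Phi$ and $\lab(w)=(\lfloor Qw_j/P\rfloor\bmod Q)_j$. Let $R_0=5$, and let $n$ be the least multiple of $4$ above $C_4/(L\epsilon)$. The constants are chosen in the order $Q,R,C_4,C_*$, each sufficiently large. The data are
\[
X_1^k=\xi_k,\qquad X_2^k=\xi_{k-6nD}.
\]

\noindent\textbf{The Operators.} Let $e_\rho$ be the unit vector of the coordinate $\rho$, and let $\chi=2R\alpha\epsilon$. Since $\kappa\ge C_*$, we may assume $6n\chi\le1/10$. On $\U$ define
\[
\T u=Ou+\sum_{j=1}^4g_j(t)f_j(u)-g_5(t)(\rho-R)e_\rho,\qquad
u+\epsilon\bar F(u)=\frac{\|u\|}{\|\T u\|}\,(\T u-\chi e_\rho).
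\]
For large $R$, the numbers $\rho$, $\|u\|$ and $\|\T u\|$ lie in $[0.9R,1.1R]$. By the Cauchy--Schwarz inequality,
\[
\epsilon\ip{\bar F(u)}u\le-\chi\rho\,\|u\|/\|\T u\|\le-\alpha\epsilon\|u\|^2 .
\]
The map $\T u-u$ is bounded by $C/n$ and is $C/n$-Lipschitz. The map $(u,w)\mapsto\|u\|(u+w)/\|u+w\|-u$ vanishes at $w=0$ and has bounded first and second derivatives in the relevant region. It follows that $\epsilon\bar F$ is also bounded by $C/n$ and is $C/n$-Lipschitz on $\U$.

For $x\in S$ with $\out(x)=(l,l')$, let $\psi_j(x)=\sin(2\pi(l_j-l_j')/Q)$. Each $\psi_j$ is $8$-Lipschitz, and we extend it to $\R^q$ with values in $[-1,1]$. Define
\[
\epsilon G_1(\xi,u)=2\delta\Phi g_0(t)\,\xi\quad(\text{in the counter of }x),\qquad
\epsilon G_2(\xi,u)=2g_0(t)\ip\xi{\psi(x)}\,e_\rho .
\]
These maps are bounded by $C/n$ and are $C/n$-Lipschitz, since $\xi$ selects a single coordinate of $\psi$. Extend $\bar F,G_1,G_2$ by Lemma \ref{lem:ext}, keeping $G_i$ odd in $\xi$, and put $F_i=\bar F+G_i$. Then $\bar F_i=\bar F$, $F_i(\xi,0)=0$, and Assumption \ref{a:mono} holds. The Lipschitz constant is at most $C/(n\epsilon)+C\alpha\le L$.

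\medskip\noindent\textbf{The Trajectory.} Both agents start at $(z_0,R,x_0,0)$. Put $v_b=\sum_{t<n}\phi(t)\xi_{6nb+t}$, and let $x_b$ be as in Lemma \ref{lem:delay}. We show by induction that at time $6nb$ both agents hold the same point $r(z_0,\rho,x_b,0)$, with $|\rho-R|\le1$.

In phase $0$ we have $\T=O$, so the increment $\epsilon\bar F(ru)=r(Ou-u-\chi e_\rho)$ depends only on the clock coordinates. The terms $G_i$ depend neither on $\rho$ nor on the counter, and these are the only coordinates in which the agents differ. Hence $r$ stays constant. Over the phase, in normalized coordinates, the average counter gains $\delta v_b$ and the average of $\rho$ gains
\[
Y_b-n\chi,\qquad\text{where}\quad Y_b=\ip{v_{b-D}}{\psi(x_b)}/\Phi\in[-1,1].
\]
Each local iterate is the previous average plus one increment. So its normalized version lies in $\U$, with $x\in S$, and the formulas above apply to it. Since $g_0(n-1)=0$, the agents agree exactly at the end of the phase.

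In phases $1$ to $5$ the $G_i$ vanish, and the common normalized point follows $u\mapsto\T u-\chi e_\rho$. By \eqref{eq:bennett} the registers end at $(x_{b+1},0)$. Before phase $5$ we have $|\rho-R|\le2.1$. After it, $|\rho-R|\le2.1/e+0.1<1$. This completes the induction.

\medskip\noindent\textbf{Growth.} In phases $1$ to $5$, each step multiplies $\|\bt\|$ by at least $1-3\alpha\epsilon$. In phase $0$ we use $\partial_\rho\log\|u\|=(1+O(1/R))/R$, and the fact that the counter changes $\|u\|^2$ by at most $n^{-2}$. Over period $b$, therefore, $\log\|\bt\|$ increases by at least
\[
\frac1R\Big(Y_b-\frac CR|Y_b|\Big)-Cn\alpha\epsilon-n^{-2},
\]
where $C$ does not depend on $R$ or $Q$. For $b\ge D$ and $v=v_{b-D}$, Lemma \ref{lem:delay}b gives $|\psi_j(x_b)-\sin(2\pi v_j/P)|\le2\pi/Q$. Hence
\[
Y_b-\frac CR|Y_b|\ge\frac1\Phi\sum_{j=1}^m\Big[v_j\sin\frac{2\pi v_j}P-\Big(\frac{2\pi}Q+\frac CR\Big)|v_j|\Big].
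\]
By Lemma \ref{lem:mom}a, for large $Q$ and $R$ the right side has mean at least $c_2m\varsigma/(2\Phi)\ge c\sqrt{m\bar\tau/n}$. The sequence $(v_b)$ is stationary and ergodic, so almost surely
\[
\liminf_{b\to\infty}\frac1b\log\|\bt^{6nb}\|\ge c\sqrt{m\bar\tau/n}-n^{-2}-Cn\alpha\epsilon .
\]
For large $C_4$, the term $n^{-2}$ is at most half of the first term. By \eqref{eq:mtau} and the hypotheses, $m\bar\tau/n\ge cC_*/(C_4\kappa^2)$, whereas $n\alpha\epsilon\le2C_4/\kappa$. For large $C_*$ the right side is therefore at least $6n\alpha\epsilon$. Throughout period $b$, both local norms are at least $c\|\bt^{6nb}\|$, and the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:low2}}
Here the mean operator only turns the clock and contracts, and the noise must run the delay line. To make this possible, each agent receives one share of a message about future samples. Each share alone is pure noise.

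Let $n$ be the largest multiple of $4$ with $12n\alpha\epsilon\le1$, so that $c\kappa\le n\le\kappa^2d\tau$. For large $C_*$, the hypotheses make $m$ as large a constant as we need, and they give $\Phi\le2^m$. Apply Lemma \ref{lem:delay} with a counter of dimension $10m$, $Q=3$, $\lab(w)=w\bmod3$ and $K=3\Phi$. Take $R=0$ and $R_0=2+2C_3$. The coordinate $\rho$ will stay zero. Let $f_5(u)=HOu$, where the constant $H\ge1$ satisfies $e^{2H-2}p^5\ge2$.

\medskip\noindent\textbf{Messages.} Call a phase \emph{good} if the event of Lemma \ref{lem:mom}b holds for its $n$ samples. The \emph{key} of a good phase with weighted sum $v$ is $\psi=\Phi\sgn(v)/\|v\|_1\in\R^m$. If the phase has number $j$, then, indexing samples by their position in the period,
\begin{equation}\label{eq:key}
\sum_tg_j(t)\ip{\xi_t}\psi=1,\qquad \|\psi\|_\infty\le A\triangleq c_3^{-1}\sqrt{n/(m\bar\tau)} .
\end{equation}
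All partial sums of the sum in \eqref{eq:key} are at most $C_3$ in absolute value.

Call a period good if its phases $1,\dots,5$ are good. Goodness of a phase is invariant under signed permutations of coordinates, and these act transitively on the states of the chain. Its probability therefore does not depend on the first sample of the phase. So each period is good with conditional probability at least $p^5$ given the earlier $\xi_k$.

There are at most $(2^m\Phi)^5\le3^{10m}$ lists of five keys. Encode them injectively as messages in $\Z_3^{10m}$. A period with $\xi\equiv e_1$ is good, and we give its list the message $0$. Unused messages decode to zero keys. Let $\mathsf m_b$ be the message of period $b$ if that period is good, and $0$ otherwise.

\medskip\noindent\textbf{The Coupling.} Let $X_i^k=(\xi_k,\zeta_i^k)$, where the $\zeta_1^k$ are i.i.d.\ uniform on $\{-1,0,1\}^{10m}$ and independent of $\xi$. Put $\zeta_2^k=-\zeta_1^k$, except at the times $k=6nb+1$. At those times, define $\zeta_2^k\in\{-1,0,1\}^{10m}$ by
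\[
\zeta_1^k+\zeta_2^k\equiv\mathsf m_{b+D}\pmod3 .
\]
Given the whole sequence $\xi$, the $\zeta_2^k$ are i.i.d.\ uniform. So the two streams have the same law and satisfy Assumption \ref{a:chain}.

\medskip\noindent\textbf{The Operator.} For $x\in S$, decode the difference of the two labels in $\out(x)$ into keys $\psi^1(x),\dots,\psi^5(x)$. Their coordinates are $8A$-Lipschitz, and we extend them to $\R^q$ with values in $[-A,A]$. Put $\tilde x_1=x$, $\tilde x_2=\tilde x_3=\Psi_-(x')$ and $\tilde x_4=\tilde x_5=\Psi_-(x)$. Along \eqref{eq:bennett}, $\tilde x_j$ equals the original content of the first register throughout phase $j$. On $\U$ define
\[
G((\xi,\zeta),u)=2\delta\Phi g_0(t)\,\zeta+\sum_{j=1}^5g_j(t)\ip\xi{\psi^j(\tilde x_j)}f_j(u),
\]
where $\zeta$ is added to the counter of $x$. This map is bounded by $CA/n$ and is $CA/n$-Lipschitz. Extend it by Lemma \ref{lem:ext}, keeping it odd in the sample, and set
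\[
\epsilon F_i(X,\theta)=(1-\alpha\epsilon)\big(O\theta+G(X,\theta)\big)-\theta,\qquad W=\tfrac{1-\alpha\epsilon}2\one\one^\top+\alpha\epsilon I .
\]
Then $\bar F=((1-\alpha\epsilon)O-I)/\epsilon$ is linear. Since $O$ is orthogonal, $-\bar F$ is globally strongly monotone with modulus $\alpha$. The Lipschitz constant of $F_i$ is at most $\alpha+C/(\epsilon\sqrt{nm\bar\tau})$. This is at most $L$, because \eqref{eq:mtau} gives
\[
nm\bar\tau L^2\epsilon^2\ge c\min\{\kappa^2,\ d\tau L^2\epsilon/\alpha\}\ge cC_* .
\]

\medskip\noindent\textbf{Growth.} Both agents start at $(z_0,0,x_0,0)$. While they agree on the clock coordinates, \eqref{eq:alg} reads
\[
\theta_i^{k+1}=(1-\alpha\epsilon)\big(O\bt^k+G(X_i^k,\theta_i^k)\big).
\]
Let $\Omega_b$ be the event that $\xi\equiv e_1$ during the first $D$ periods and that periods $0,\dots,b$ are good. Then $\Pr(\Omega_b)\ge p_0p^{5b}$ for some $p_0>0$ independent of $b$. On $\Omega_b$ we follow the periods $b'\le b$ by induction.

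In phase $0$ the agents differ only in the counter. Its normalized average gains $\delta v_{b'}$, where $\|v_{b'}\|_\infty\le2$ and $v_{b'}\equiv\mathsf m_{b'+D}$ modulo $3$, because $\phi(1)=1$. They agree again at the end of the phase. By Lemma \ref{lem:delay}b, the decoded message is $\mathsf m_{b'}$. This includes the case $b'<D$, where both are $0$.

In phases $1$ to $4$ the agents make identical updates. By \eqref{eq:key} these keep the normalized point in $\U$ and carry out \eqref{eq:bennett} exactly.

In phase $5$, apart from the clock rotation and the factors $1-\alpha\epsilon$, the iterate is multiplied by $\prod_t(1+w_t)$, where $w_t=Hg_5(t)\ip{\xi_t}{\psi^5}$. We have $\sum_tw_t=H$ and $\sum_tw_t^2\le CH^2A^2/n\le CH^2/m\le1/4$. Using $\log(1+w)\ge w-w^2$ for $|w|\le1/2$, the period multiplies the scale $r$ by at least
\[
e^{H-1/4}(1-\alpha\epsilon)^{6n}\ge e^{H-1}.
\]
Within the period, $r$ drops by at most a constant factor.

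For $k$ in period $b$ we conclude that $\E[\Err^k]\ge cp_0(e^{2H-2}p^5)^b\ge cp_02^b$. Since $(\log2)/(6n)\ge\alpha\epsilon$, the theorem follows.\qed

\section{CONCLUSION}
Assumptions on each agent's own data are enough for finite-time convergence of decentralized stochastic approximation, but only with step sizes that shrink like $1/d$. We determined the threshold up to constants under 1-point monotonicity, and up to a factor $\log^3\kappa$ under global monotonicity when $d\gtrsim\log(\kappa\tau)$. The lower bounds are worst-case statements. Their operators depend on the step size and are not gradient maps. It remains open whether gradient structure permits larger steps, and whether the coefficient $LB^2\tau/\alpha^2$ in Theorem \ref{thm:up1} can be reduced.

\appendix
\section{Proof of Technical Lemmas}
\subsection{Proof of Lemma \ref{lem:conc}}
Any two rows of $P_i^\tau$ are within $1/2$ in total variation. Part a) is then \cite[Proposition 2.4, Remark 2.5 and Theorem 2.9]{Paulin}, with blocks of size at most $\tau$ and a mixing matrix of norm at most $3$.

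For b), the distance to stationarity after $l$ steps is at most $2^{-\lfloor l/\tau\rfloor}$. Hence
\[
|\E\ip{g_t(X^t)}{g_{t+l}(X^{t+l})}|\le2\cdot2^{-\lfloor l/\tau\rfloor},
\]
and $\E S_n^2\le C\tau n$. Part a) with $f=S_n$ and $c_t=2$ gives the first claim. The same claim holds on every subinterval. A partial sum is made of at most one dyadic interval of each length $2^j\le n$, so
\[
\Big\|\max_lS_l\Big\|_{L^8}\le\sum_{2^j\le n}(n/2^j)^{1/8}\,C\sqrt{\tau2^j}\le C\sqrt{\tau n}.
\]
\qed

\subsection{Proof of Lemma \ref{lem:rec}}
Let $r_*>0$ be any number at least as large as the bracket in the conclusion. Define $U_0=\max\{r_*,V_0\}$ and
\[
\ell_b=\lceil\log_2(U_b/r_*)\rceil,\qquad U_{b+1}=\max\big\{r_*,\ e^{-2\gamma+\Gamma_b(2^{\ell_b}r_*)}U_b+E_b\big\}.
\]
By \eqref{eq:rec}, $V_b\le U_b$. Also $U_{b+1}\ge U_b/2$, so $\ell_{b+1}\ge\ell_b-1$. Let
\[
\Lambda=\sum_{a=0}^M\ \sum_{j_a,\dots,j_M}2^{-\lambda j_M/2}\exp\Big(\lambda\sum_{b=a}^{M-1}\big(\Gamma_b(2^{j_b}r_*)-\gamma\big)\Big),
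\]
where the inner sum runs over nonnegative integers with $j_{b+1}\ge j_b-1$. If $M-a=l$ and $j_M=j$, then $j_b+b-a$ is nondecreasing with values in $[0,j+l]$. So there are at most $\binom{j+2l}l\le2^{j+2l}$ such sequences. By \eqref{eq:mgf}, $\lambda\gamma=4$ and $\lambda\ge16$,
\[
\E\Lambda\le\sum_{l,j\ge0}2^{j+2l}\,2^{-\lambda j/2}e^{-3l}\le2 .
\]
The realized sequence $(\ell_a,\dots,\ell_M)$ appears in $\Lambda$. Hence, for every $a\le M$,
\[
\prod_{b=a}^{M-1}e^{-2\gamma+\Gamma_b(2^{\ell_b}r_*)}\le\Lambda^{1/\lambda}\,2^{\ell_M/2}e^{-\gamma(M-a)} .
\]
Unroll the recursion from the last index with $U_a=r_*$, or from $0$ if there is none. This gives $U_M\le\Lambda^{1/\lambda}2^{\ell_M/2}Y$, where
\[
Y=r_*+e^{-\gamma M}V_0+\sum_{b<M}e^{-\gamma(M-b-1)}E_b,\qquad \|Y\|_{L^8}\le3r_* .
\]
Since $2^{\ell_M}\le2U_M/r_*$, we obtain $U_M\le2\Lambda^{2/\lambda}Y^2/r_*$. By H\"older's inequality,
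\[
\|U_M\|_{L^2}\le2\|\Lambda^{2/\lambda}\|_{L^4}\|Y\|_{L^8}^2/r_*\le Cr_*.
\]
\qed

\subsection{Proof of Lemma \ref{lem:delay}}
Call the elements of $\Z_Q^m\times\{\pm1\}^m$ \emph{letters}. By a volume argument, they can be identified with a $1/2$-separated subset of the unit ball in dimension $\lceil m\log_2(2Q)\rceil$. Write $\mathrm{sg}(a)$ for the sign part of a letter $a$, and let $\mathsf a(w)=(\lab(w),\sgn w)$. Choose $D$ so that $\delta=10^{-D}$ satisfies $2\delta K(D+3)\sqrt m\le1/K$.

Let $S'$ consist of the pairs $(y,h)$ with
\[
y=\sum_{l=0}^{D-1}10^{-l}a_l,\qquad h=\sum_{l\ge0}10^{-l}a_l',
\]
for arbitrary letters $a_l,a_l'$. We call $a_0$ and $a_0'$ the \emph{heads}. These sums have norm at most $10/9$. Two sums with different heads are at least $1/2-2/9>1/4$ apart, so the head is a well-defined $8$-Lipschitz function of the sum. Let $\out$ return the labels of the heads of $y$ and $h$. With $a$ the head of $y$, define
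\[
\Psi(\delta w,y,h)=\big(\delta(w-K\,\mathrm{sg}(a)),\ \ 10(y-a)+10\delta\,\mathsf a(w),\ \ a+h/10\big).
\]
Thus $\Psi$ moves the head of $y$ to the front of $h$ and appends $\mathsf a(w)$ to the end of $y$.

Distinct counters are at least $\delta$ apart, so $\delta w\mapsto10\delta\,\mathsf a(w)$ is $20$-Lipschitz. The map $y\mapsto\delta K\,\mathrm{sg}(a)$ is $8$-Lipschitz, because $\delta K\sqrt m\le1$. Hence $\Psi$ is $C$-Lipschitz. From its value we recover $a$ as the head of the third component, then $h$, then $\delta w$, then $y$. Each of these steps is $C$-Lipschitz for the same reasons. This proves a).

Let $x_0$ have counter $0$ and all letters equal to $\mathsf a(0)$. Let $\delta w_b$ be the counter of $x_b+\delta v_b$, and put $w_b=0$ for $b<0$. By induction, the two heads in $x_b$ are $\mathsf a(w_{b-D})$ and $\mathsf a(w_{b-D-1})$, and
\[
w_0=v_0,\qquad w_{b+1}=w_b-K\sgn(w_{b-D})+v_{b+1}\quad(b\ge0).
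\]
So $w_b\equiv v_0+\dots+v_b$ modulo $K$, which gives the formula for $\out(x_b)$.

Each coordinate of $w_b$ changes by at most $2K$ per round. If it exceeds $2KD$, then it was positive $D$ rounds earlier, and it cannot increase in the next round. The negative case is symmetric. Hence $\|w_b\|_\infty\le2K(D+1)$. For $\|v\|_\infty\le3K$, the counter of $x_b+\delta v$ therefore has norm at most $2\delta K(D+3)\sqrt m\le1/K$. Finally, $\|x_b+\delta v\|^2\le1+2(10/9)^2<4$.\qed

\subsection{Proof of Lemma \ref{lem:ext}}
Let $\theta=ru$ and $\tilde\theta=\tilde r\tilde u$. The scale $r$ is the norm of the clock coordinates, so $|r-\tilde r|\le\|\theta-\tilde\theta\|$. Also $r\|u-\tilde u\|\le\|\theta-\tilde\theta\|+|r-\tilde r|\,\|\tilde u\|$. Therefore
\[
\|rf(u)-\tilde rf(\tilde u)\|\le\ell r\|u-\tilde u\|+\ell|r-\tilde r|\le C'\ell\|\theta-\tilde\theta\| .
\]
Kirszbraun's theorem gives an extension $\hat f$ with $\hat f(0)=0$.

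For the second statement, use $\hat f(\theta)-\beta(\theta)\theta$, with value $0$ at the origin, where
\[
\beta(\theta)=\max\{0,\ \alpha+\ip{\hat f(\theta)}\theta/\|\theta\|^2\}.
\]
This map satisfies the required inequality, and $\beta$ vanishes on the cone over $\U$. The function $\beta$ is bounded by $\alpha+C'\ell$ and has local Lipschitz constant $O(C'\ell/\|\theta\|)$. So $\beta(\theta)\theta$ is $O(C'\ell+\alpha)$-Lipschitz.\qed

\subsection{Proof of Lemma \ref{lem:mom}}
Let $Y_t$ be one coordinate of $\xi_t$, and let $\beta=1-1/\bar\tau$. Then $\E[Y_tY_{t'}]=\beta^{|t-t'|}/m$. We have $\phi\ge n/4$ on the middle half of the phase, and $\beta^l\ge1/2$ for $l\le\bar\tau/2$. Since $\bar\tau\le n$, this gives $\E v_j^2\ge c\varsigma^2$.

For $t_1\le t_2\le t_3\le t_4$, condition on the redraw times. By sign symmetry, $Y_{t_1}Y_{t_2}Y_{t_3}Y_{t_4}$ has conditional mean zero if a redraw occurs in $(t_1,t_2]$ or in $(t_3,t_4]$. Otherwise its conditional mean is $1/m^2$ or $1/m$, according to whether a redraw occurs in $(t_2,t_3]$. Thus
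\[
\E[Y_{t_1}Y_{t_2}Y_{t_3}Y_{t_4}]\le\frac{\beta^{t_4-t_1}}m+\frac{\beta^{t_2-t_1}\beta^{t_4-t_3}}{m^2}.
\]
Summing and using $m\bar\tau\le n$ gives $\E v_j^4\le Cn^4(n\bar\tau^3/m+n^2\bar\tau^2/m^2)\le C\varsigma^4$. By H\"older's inequality, $c\varsigma\le\E|v_j|\le C\varsigma$.

Part a) follows from $x\sin(\omega x)\ge\omega x^2-\omega^3x^4/6$, with $\omega=2\pi/P$ and $C_2$ large.

For b), we have $\E\|v\|_1\ge cm\varsigma$ and $\E\|v\|_1^2\le Cm^2\varsigma^2$. The Paley--Zygmund inequality gives $\Pr(\|v\|_1\ge c_3m\varsigma)\ge2p$. Lemma \ref{lem:conc}b, applied with mixing time $2\bar\tau$, gives $\E\max_l\|v(l)\|_1\le C\sqrt m\,n\sqrt{n\bar\tau}=Cm\varsigma$. By Markov's inequality, this maximum exceeds $C_3c_3m\varsigma$ with probability at most $p$ when $C_3$ is large.\qed

\end{document}
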